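# Confidence Intervals of Arbitrary Order from a Single Path of the Robbins–Monro Process

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Robbins–Monro recursion $X_{n+1}=X_n-\frac an Y_n$ estimates the zero $\vartheta$ of a regression function $f\colon\mathbb R^d\to\mathbb R^d$. Edgeworth-corrected confidence intervals for $\vartheta$ contain unknown parameters, about which one path carries little information. The asymptotic variance cannot be estimated at a minimax rate better than $1/\sqrt{\log n}$, and the first Edgeworth polynomial cannot be estimated consistently. We show that every polynomial order of coverage accuracy is nevertheless attainable. For each $K$ we construct, from one path and one auxiliary uniform variable, confidence intervals for linear functionals of $\vartheta$ with coverage error $O(n^{-K})$. Their endpoints are asymptotically equivalent to those based on the true variance. We assume that all response moments are smooth near $\vartheta$, that the process is stable, that the eigenvalues of $af'(\vartheta)$ have real parts above $1/2$, and that the limit covariance is nonsingular. The noise may be discrete and state dependent. If its covariance is nonsingular, the same accuracy is attained by intervals whose length corresponds to the optimal gain.

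Key words: stochastic approximation, Robbins–Monro procedure, Edgeworth expansion, confidence interval, nuisance parameter, unbiased estimation.

2020 Mathematics Subject Classification: 62L20, 62E20, 62F25.

## 1. INTRODUCTION

This paper takes up a problem left open by Dippon [3]: to obtain higher order confidence intervals from the Robbins–Monro (R–M) process when the parameters in its Edgeworth expansion are unknown.

The process was introduced in [13]. To locate the zero $\vartheta$ of a function $f$, one observes a response $Y_n$ with conditional mean $f(X_n)$ and puts

$$X_{n+1}=X_n-\frac an Y_n .$$

In dimension one, $\sqrt n(X_{n+1}-\vartheta)$ is asymptotically normal if $af'(\vartheta)>1/2$ (Sacks [14]). For additive i.i.d. errors and $af'(\vartheta)>3/2$, Dippon derived an Edgeworth expansion and from it the correction

$$P\left(\frac{X_{n+1}-\vartheta}{\sigma_n}\le x-\frac{p_1(x)}{\sqrt n}\right)=\Phi(x)+O\left(\frac1n\right),$$

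where $\sigma_n^2=\operatorname{var}(X_{n+1})$ and the polynomial $p_1$ involves $f'(\vartheta)$ and $f''(\vartheta)$. He asked for a version in which $\sigma_n$ and $p_1$ are estimated [3, Remark 11(b)], as in Hall's work [6] on smooth functions of means.

The difficulty is that the design points collapse onto $\vartheta$. Lai and Robbins [9] showed that $\sum_{k\le n}(X_k-\vartheta)^2$, the information about the slope, grows only like $\log n$. The information about the curvature stays bounded. Thus the substitution of estimators, taken literally, is not available (Proposition 7).

Existing methods take other routes. Hsieh and Glynn [7] avoid estimating the covariance by using replications, and Yu, Banerjee and Ritov [18] change the design. Most recent work concerns averaged iterates with steps $n^{-\gamma}$, $1/2<\gamma<1$, for which the information about the slope grows polynomially. It includes covariance estimators [2] and random scaling [10]. The multiplier bootstrap has accuracy $n^{1/2-\gamma}$ up to logarithms [15], but needs responses along additional perturbed paths. Belomestny, Naumov and Samsonov [1] give the lower bound $n^{-(1-\gamma)/2}$ for variance estimation from one path, and point out that it is not a lower bound for coverage errors. For steps $a/n$ we know of no polynomial bound on the coverage error of an interval that uses only one path and has the length of the known-variance interval.

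We show that, under the smoothness and stability conditions of Section 2, there are for every $K$ randomized statistics $\hat c_n(\alpha)$ with

$$P\big(\sqrt n\,(X_{n+1}-\vartheta)\le \hat c_n(\alpha)\big)=\alpha+O(n^{-K})$$

which converge in probability to the $\alpha$-quantile of the limit law (Theorem 3). This holds throughout the range $af'(\vartheta)>1/2$. In particular it holds at the optimal gain $af'(\vartheta)=1$, which the expansions in [3] exclude. The theorem covers linear functionals in any fixed dimension, as well as binary responses. Theorem 4 gives the same accuracy around an estimator with the optimal asymptotic covariance, and Corollary 6 gives one- and two-sided intervals.

The reason is that a coverage probability is an expectation. To remove its error, one needs a small and nearly *unbiased* estimator of that error, and this estimator need not be precise. The construction draws on three classical devices: weak expansions in the manner of Talay and Tubaro [16], integration by parts in exponential families (Hudson [8]), and unbiased estimation by Laplace inversion (Washio, Morimoto and Ikeda [17]). The use of complex analysis to construct similar tests goes back to Linnik [11].

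**Some Notation.** We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(\alpha)$. A sequence is *negligible* if it is $O(n^{-p})$ for every $p$. The variable $W$ is uniform on $(0,1)$ and independent of the process. We fix a smooth even function $\chi\colon\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

## 2. DATA-DRIVEN CONFIDENCE BOUNDS FOR THE ROBBINS–MONRO PROCESS

Our assumptions are the following.

**Condition 1** (The process and local smoothness). *The $\mathbb R^d$-valued process satisfies $X_{n+1}=X_n-\frac anY_n$ with $a>0$. Given $X_1,\dots,X_n$, the response $Y_n$ has law $\mu_{X_n}$, where $(\mu_x)$ is a Markov kernel. In a neighborhood of $\vartheta$, all moments of $\mu_x$ exist and are infinitely differentiable in $x$. The mean $f(x)$ of $\mu_x$ vanishes at $\vartheta$. With $A=f'(\vartheta)$ and $\Gamma$ the covariance of $\mu_\vartheta$, the eigenvalues of $H=aA-\frac12I$ have positive real parts, and*

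$$\Sigma=a^2\int_0^\infty e^{-sH}\,\Gamma\, e^{-sH^\top}ds$$

*is nonsingular.*

**Condition 2** (Stability). *For all $\varepsilon>0$ and $p\ge1$ we have $P(|X_n-\vartheta|>\varepsilon)=O(n^{-p})$ and $E|X_n|^p=O(n^p)$.*

**Theorem 3.** *Let $K\in\mathbb N$, let $w_n\to\infty$, and let $\ell\in\mathbb R^d$ be a unit vector. There are real statistics $\hat c_n(\alpha)$, $0<\alpha<1$, computed from $X_1,\dots,X_{n+1}$ and $W$ without knowledge of $a$ or $(\mu_x)$, with the following properties. Under Conditions 1 and 2,*

$$P\big(\sqrt n\,\ell^\top(X_{n+1}-\vartheta)\le\hat c_n(\alpha)\big)=\alpha+O(n^{-K})\tag{1}$$

*uniformly for $\alpha$ in compact subsets of $(0,1)$. Moreover, for fixed $\alpha<\alpha'$,*

$$\hat c_n(\alpha)=z_\alpha\sqrt{\ell^\top\Sigma\ell}+O_P\left(\frac{w_n}{\sqrt{\log n}}\right),\tag{2}$$

$$P\big(\hat c_n(\alpha)\ge\hat c_n(\alpha')\big)=O(n^{-K}).\tag{3}$$

*The same holds if $\ell=\ell_n$ is a random unit vector determined by $X_1,\dots,X_{\lfloor\sqrt n\rfloor}$.*

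The covariance $\Sigma$ is in general larger than the optimal covariance $\Sigma^*=A^{-1}\Gamma A^{-\top}$, see [12]. This loss can be recovered from the same path. Regress $k(X_k-X_{k+1})$ on $X_k-X_{\lfloor\sqrt n\rfloor}$ for $n^{1/8}\le k\le n^{1/4}$, by least squares without intercept. Let $\hat B_n$ be the inverse of the fitted matrix, with $\hat B_n=I$ if it is undefined. Put

$$\bar X_{n+1}=\frac1n\sum_{k=1}^nX_k,\qquad \hat\vartheta_n=\bar X_{n+1}+\hat B_n(X_{n+1}-\bar X_{n+1}).$$

**Theorem 4.** *Assume Conditions 1 and 2, and let $\Gamma$ be nonsingular. Then $\sqrt n(\hat\vartheta_n-\vartheta)$ is asymptotically $N(0,\Sigma^*)$. For all $K$, $w_n\to\infty$ and fixed $\ell$ there are statistics as in Theorem 3 that satisfy (1)–(3) with $\hat\vartheta_n$ and $\Sigma^*$ in place of $X_{n+1}$ and $\Sigma$.*

**Remark 5.** (a) *Examples.* Condition 2 holds in the quasi-linear model of [3], that is, for $d=1$ and $Y_n=f(X_n)-V_n$ with centered i.i.d. errors and $0<K_1\le f(x)/(x-\vartheta)\le K_2$, provided that $V_1$ and $X_1$ have all moments. It also holds if $d=1$, the responses and $X_1$ are bounded, and $\inf_{|x-\vartheta|>\varepsilon}\operatorname{sgn}(x-\vartheta)f(x)>0$ for every $\varepsilon>0$. The second case includes the binary response problem of [13]. Both claims are checked in Section 3. No Cramér condition is imposed.

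(b) *Randomization.* By (2), the effect of $W$ vanishes asymptotically when $w_n$ grows slowly. Suppose that the first marginal of $\mu_x$ has a density whose total variation is bounded for $x$ near $\vartheta$. Then $W$ may be replaced by the fractional part of the first coordinate of $n^{K+1}(X_n-X_{n+1})$, and the procedure is nonrandomized. Indeed, for $X_n$ near $\vartheta$, the conditional law of this variable is uniform up to $O(n^{-K})$ in total variation, and the coverage event constructed below depends only on $X_1,\dots,X_n$ and $W$.

(c) *Scope.* For fixed $\ell$, the statistic in Theorem 3 uses only $O(\log n)$ iterates. However, the construction requires $\log n$ to be large in comparison with $K$. The theorems describe what is asymptotically attainable, and we make no claim about moderate sample sizes.

Define

$$I_{1,n}(\alpha)=\Big[\ell^\top X_{n+1}-\frac{\hat c_n(\alpha)}{\sqrt n},\ \infty\Big),$$

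$$I_{2,n}(\alpha)=\Big[\ell^\top X_{n+1}-\frac{\hat c_n(\frac{1+\alpha}2)}{\sqrt n},\ \ell^\top X_{n+1}-\frac{\hat c_n(\frac{1-\alpha}2)}{\sqrt n}\Big].$$

**Corollary 6.** *Under the assumptions of Theorem 3, with fixed $\ell$ and $w_n=o(\sqrt{\log n})$,*

$$P\big(\ell^\top\vartheta\in I_{j,n}(\alpha)\big)=\alpha+O(n^{-K}),\qquad j=1,2,$$

*and $\sqrt n$ times the length of $I_{2,n}(\alpha)$ tends in probability to $2z_{(1+\alpha)/2}\sqrt{\ell^\top\Sigma\ell}$. Under the assumptions of Theorem 4 the same holds with $\hat\vartheta_n$ and $\Sigma^*$.*

The last result shows that the rate in (2) is minimax optimal up to the arbitrarily slow factor $w_n$ when $\alpha\neq1/2$. It also shows that $p_1$ cannot be estimated, and that the remainder in (1) cannot be removed. Recall from [3] that $p_1(1)$ is a nonzero multiple of $f''(\vartheta)$. Part (a) is the analogue for steps $a/n$ of the two-point bound in [1]. Part (c) is an argument of the type used in [4, 5].

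**Proposition 7.** *Let $d=1$, $X_1=0$ and $Y_n=f(X_n)-V_n$ with independent standard normal $V_n$. Fix $a$ and $A$ with $aA>1/2$. All statistics below may be randomized.*

(a) *There is $c>0$ such that, for large $n$, every estimator $\hat s_n$ satisfies $P(|\hat s_n-\sqrt\Sigma|\ge c/\sqrt{\log n})\ge c$ for at least one of $f(x)=Ax$ and $f(x)=(A+1/\sqrt{\log n})x$.*

(b) *No sequence of estimators of $f''(\vartheta)$ is consistent for both $f(x)=Ax$ and $f(x)=Ax+\frac A2(1-\cos x)$.*

(c) *For fixed $n$ and $\alpha\in(0,1)$, no real statistic $T$ satisfies $P(T\le\vartheta)=\alpha$ for all $f(x)=A'(x-\vartheta)$ with $\vartheta\in\mathbb R$ and $A'$ in a neighborhood of $A$.*

## 3. PROOFS

Sampled at times that double, the normalized process is close to a Gaussian autoregression of length $O(\log n)$ (Lemma 8). Its non-Gaussian terms are larger at early times than at late times. An early block of observations can therefore cancel their late effect at polynomially small cost (Lemma 9). Holomorphic functions of the Gaussian parameter can be estimated with negligible bias from a middle block (Lemma 10), and predictions of the final iterate are such functions (Lemma 11). Each round of these corrections reduces the coverage error by a factor of about $n^{-1/16}$.

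Replacing $Y_n$ by $aY_n$ and translating, we take $a=1$ and $\vartheta=0$, except in the proof of Proposition 7.

**Localization.** Suppose that, for some inner product and all $x$,

$$\langle x,f(x)\rangle\ge c_0\|x\|^2,\qquad \int|y|^p\mu_x(dy)\le C_p(1+|x|^p)\quad(p\ge1).$$

Let $p$ be even and $0<c<c_0$. Taylor's formula for $\|x-y/k\|^p$ and Young's inequality give, for large $k$,

$$E\|X_{k+1}\|^p\le\Big(1-\frac{pc}k\Big)E\|X_k\|^p+Ck^{-1-p/2}.\tag{4}$$

Under Condition 1 there is an inner product with $\langle x,Ax\rangle\ge c_1\|x\|^2$ for some $c_1>1/2$. Replace $\mu_x$ by the mixture of $\mu_x$ and the point mass at $Ax$, with weight $\chi(|x|/\varepsilon_0)$ on $\mu_x$. For small $\varepsilon_0$, the new kernel satisfies (4) with some $c>1/2$.

Start the modified process at time $k_0=\lceil n^\beta\rceil$ from $X_{k_0}1\{|X_{k_0}|\le1\}$. By Condition 2 it can be coupled to agree with the original process on $[k_0,n+1]$, outside an event of negligible probability. By (4), its $p$th moments are $O((k_0/k)^{pc}+k^{-p/2})$. Taking $\beta>0$ small, we may therefore assume:

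- the moments of $\mu_x$ are smooth on $\mathbb R^d$, with polynomially bounded derivatives;
- each moment of $Z_k=\sqrt kX_k$ is bounded uniformly in $n$ and $k\ge n^{1/8}$.

**The sampled chain.** Put

$$N=\lfloor\tfrac18\log_2n\rfloor,\quad t_i=2^i\lfloor n2^{-4N}\rfloor,\quad \delta=2^{-N/2},\quad J=4K,\quad N'=16KN .$$

Then $t_0\ge\lfloor\sqrt n\rfloor$, $t_0\asymp\sqrt n$, $0\le n-t_{4N}\le\sqrt n$ and $\delta\asymp n^{-1/16}$. Let $U_i=Z_{t_i}$ and $U=(U_0,\dots,U_{N'})$. The coordinates beyond $4N$ lie in the future and are used only in the analysis. We write $u_{\le b}=(u_0,\dots,u_b)$.

Under $P^\circ$, let $U_0$ have its true law, and let $U_{i+1}-RU_i$ be independent $N(0,Q)$ vectors, independent of $U_0$, where

$$R=2^{-H},\qquad Q=\int_0^{\log2}e^{-sH}\Gamma e^{-sH^\top}ds=\Sigma-R\Sigma R^\top .$$

The matrix $Q$ is nonsingular, because $\Sigma$ is nonsingular and the integrand is analytic. For $b\ge N$ we have $\|R^b\|=O(n^{-c})$ with some $c>0$, so $P^\circ(|U_b|>N/2)$ is negligible. All bounds below are uniform in $\ell$. A random $\ell$ is treated as part of the initial state and is included in every conditioning.

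A sequence of smooth functions $F=F_n(u)$ is called *tame* if for each $r$ there is $p$ such that all partial derivatives of order at most $r$ are bounded by $n^{o(1)}(1+|u|)^p$. Tameness is preserved by derivatives, products, and sums of $O(N^C)$ uniformly tame terms. Each moment of a tame $F(U)$ is at most $n^{o(1)}$, under both $P$ and $P^\circ$. The symbol $\mathsf t$ denotes a generic tame function. We put $\operatorname{Exp}(x)=\sum_{j\le J}x^j/j!$.

**Lemma 8.** *There are polynomials $h_1,\dots,h_J$ on $\mathbb R^{2d}$, of degree at most $D=D(K)$, such that with*

$$\mathcal H_b(u)=\sum_{b\le i<N'}\ \sum_{j=1}^Jt_i^{-j/2}h_j(u_i,u_{i+1})$$

*every tame $F$ satisfies $EF=E^\circ[F\operatorname{Exp}(\mathcal H_0)]+O(n^{-K})$.*

*Proof.* First let $F$ be a function on $\mathbb R^d$ with polynomially bounded derivatives. We have $Z_{k+1}=\sqrt{1+1/k}\,(Z_k-Y_k/\sqrt k)$. Expanding $F$ at $z$ and the moments of $\mu_{z/\sqrt k}$ at $0$ gives

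$$E[F(Z_{k+1})\mid Z_k=z]=F(z)+\sum_{j=0}^Jk^{-1-j/2}\mathcal L_jF(z)+O(k^{-1-(J+1)/2}).\tag{5}$$

Here $\mathcal L_0=-Hz\cdot\nabla+\frac12\operatorname{tr}(\Gamma\nabla^2)$, and each $\mathcal L_j$ is a differential operator with polynomial coefficients, whose order and degree are bounded in terms of $j$. The remainder grows polynomially in $z$ and is linear in the bounds for finitely many derivatives of $F$. The same is true of the remainders below.

Let $\mathcal O_\tau$ be the Ornstein–Uhlenbeck semigroup generated by $\mathcal L_0$, with transition covariance $Q_\tau$. Then

$$\nabla\mathcal O_\tau F=e^{-\tau H^\top}\mathcal O_\tau\nabla F,\qquad z\,\mathcal O_\tau F=e^{\tau H}\mathcal O_\tau(zF-Q_\tau\nabla F).$$

Thus a differential operator with polynomial coefficients can be moved from the left of $\mathcal O_\tau$ to its right, where it becomes an operator of the same kind depending smoothly on $\tau$.

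For $1\le s\le2$ we seek such operators $\mathcal N_j(s)$, with $\mathcal N_0=I$ and $\mathcal N_j(2)=0$ for $j\ge1$, and put

$$\mathsf v(s,\cdot)=\sum_{j=0}^Jt^{-j/2}\,\mathcal O_{\log(2/s)}\mathcal N_j(s)F .$$

Take $s=k/t$ and expand $E[\mathsf v(s+1/t,Z_{k+1})\mid Z_k=z]-\mathsf v(s,z)$ by (5) and Taylor's formula in $s$. The coefficient of $t^{-1}$ vanishes. For $j\ge1$, the coefficient of $t^{-1-j/2}$ has the form $\mathcal O_{\log(2/s)}(\mathcal N_j'(s)+\mathcal M_j(s))F$, where $\mathcal M_j$ is determined by $\mathcal N_0,\dots,\mathcal N_{j-1}$. Choose $\mathcal N_j(s)=\int_s^2\mathcal M_j$.

Now sum over $t\le k<2t$, using (4) for the conditional moments, and integrate by parts against the Gaussian kernel. We obtain

$$E[F(Z_{2t})\mid Z_t=z]=\int F(z')\Big(1+\sum_{j=1}^Jt^{-j/2}\pi_j(z,z')\Big)N(Rz,Q)(dz')+O(t^{-(J+1)/2}),\tag{6}$$

with polynomials $\pi_j$ whose degrees are bounded in terms of $j$.

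Define $h_j$ by the formal identity $\log(1+\sum x^j\pi_j)=\sum x^jh_j$. Then

$$\Big(1+\sum_jt_i^{-j/2}\pi_j(u_i,u_{i+1})\Big)\operatorname{Exp}(\mathcal H_{i+1})=\operatorname{Exp}(\mathcal H_i)+t_0^{-(J+1)/2}\,\mathsf t .$$

For tame $F$, the functions $E^\circ[F\operatorname{Exp}(\mathcal H_i)\mid U_{\le i}=u_{\le i}]$ are tame uniformly in $i$. By (6), the $P$-expectations of two consecutive ones differ by at most $n^{o(1)}t_0^{-(J+1)/2}=n^{-K-1/4+o(1)}$. Summing over $i$ proves the lemma. □

For $2N\le b\le3N$, let $\mathcal T_b$ be the class of tame functions that are polynomials of bounded degree in the variables $u_i$ with $i>b$, $i\ne4N$. Call a tame $F$ *null* if $E^\circ[F\mid U_{\le2N}]$ is negligible in $L^2(P^\circ)$. An object is *known* if its definition does not involve the unknown model.

**Lemma 9.** *There is a known linear operator $\mathcal G$, mapping each $\mathcal T_b$ into itself, such that every null $F$ satisfies*

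$$EF=\delta\,E\,\mathcal GF+O(n^{-K}).$$

*Proof.* We may assume $D\ge2$. Let $\nu=(j,\beta,\beta')$ range over $0\le j\le J$ and multi-indices with $\beta'\ne0$ and $|\beta|+|\beta'|\le D$. Let $S_\nu^-$ and $S_\nu^+$ be the sums of

$$2^{(N-i)j/2}\,u_i^\beta u_{i+1}^{\beta'}$$

over $0\le i<N$ and over $2N\le i<N'$, respectively. Note that $S_\nu^+=\delta^j\mathsf t$.

By a shift of the summation index, a nonconstant sum with $\beta'=0$ is a multiple of one with $\beta=0$, up to two boundary terms. Let $p^\circ$ be the $P^\circ$-density of $(U_1,\dots,U_{N'})$ given $U_0$. It follows that there are unknown numbers $\theta_\nu=O(t_N^{-j/2})$ with

$$\nabla_{u_i}(\log p^\circ+\mathcal H_0)=\sum_\nu\theta_\nu\nabla_{u_i}S_\nu^-,\qquad0<i<N,\tag{7}$$

$$\mathcal H_0=\sum_{\nu:\,j\ge1}\theta_\nu S_\nu^++\mathcal H'(u_{\le2N})+t_{N'}^{-1/2}\,\mathsf t,\tag{8}$$

where $\mathcal H'$ is tame. Here $t_{N'}^{-1/2}\asymp n^{-K-1/4}$. This is why the chain was continued into the future.

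*Dual vector fields.* For fixed $r$, consider the polynomials $\tilde S_\nu=\sum_{0\le i<r}2^{-ij/2}u_i^\beta u_{i+1}^{\beta'}$. We claim that, for some $r$, their gradients with respect to $(u_1,\dots,u_{r-1})$ are linearly independent at some point.

A linear combination of the $\tilde S_\nu$ has the form $\sum_{i,j}2^{-ij/2}g_j(u_i,u_{i+1})$ with $g_j(x,0)=0$. Its gradient in $u_i$ is $\sum_j2^{-ij/2}\tilde g_j(u_{i-1},u_i,u_{i+1})$, where

$$\tilde g_j(x,y,z)=\nabla_y\big[2^{j/2}g_j(x,y)+g_j(y,z)\big].$$

Take a finite set of triples $(x,y,z)$ on which no nonzero polynomial of degree at most $D$ vanishes identically. Let $(u_0,\dots,u_r)$ contain each triple $J+1$ times, in disjoint positions. If the gradient vanishes at this point, Vandermonde's determinant shows that each $\tilde g_j$ vanishes on all the triples, and hence identically. Differentiation in $x$ shows that $g_j$ has no mixed terms, so it depends only on its second argument. Then $\tilde g_j=0$ forces $g_j=0$. This proves the claim.

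The Gram determinant $\Delta\ge0$ of these gradients is therefore a nonzero polynomial. Cramer's rule gives polynomial vector fields $\tilde v_\nu$ in the coordinates $u_1,\dots,u_{r-1}$ with $\tilde v_\nu\cdot\nabla\tilde S_{\nu'}=\Delta\,1\{\nu=\nu'\}$.

Place $\lfloor N/(r+1)\rfloor$ disjoint windows $[b,b+r]$ in $[1,N]$, and denote the translates of $\Delta$ and $\tilde v_\nu$ by $\Delta_b$ and $\tilde v_{\nu,b}$. Put

$$\Delta_*=\sum_b\Delta_b,\qquad\varpi=1-\chi(N\Delta_*),\qquad v_\nu=\frac{\varpi}{\Delta_*}\sum_b2^{-(N-b)j/2}\,\tilde v_{\nu,b}.$$

The fields $v_\nu$ are known and tame, and $v_\nu\cdot\nabla S^-_{\nu'}=\varpi\,1\{\nu=\nu'\}$.

Given its past, a window is Gaussian under $P^\circ$, with a fixed nonsingular covariance. After a linear change of variables, $\Delta$ has a constant nonzero leading coefficient in one standard normal coordinate, whatever the conditional mean. So the conditional probability of $\Delta_b\le2/N$ is at most $CN^{-c}$. Multiplying over the windows shows that $P^\circ(\varpi\ne1)$ is negligible.

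*Multiplication by the unknown coefficients.* For a tame vector field $v$ in the coordinates $u_1,\dots,u_{N-1}$, integration by parts gives

$$E^\circ\Big[\big(\operatorname{div}v+v\cdot\nabla(\log p^\circ+\mathcal H_0)\big)\operatorname{Exp}(\mathcal H_0)\Big]=\frac1{J!}E^\circ\big[\mathcal H_0^J\,v\cdot\nabla\mathcal H_0\big]=O(n^{-K}).$$

Put $\mathcal D_\nu F=-\operatorname{div}(Fv_\nu)$. By (7), Lemma 8 and the bound on $P^\circ(\varpi\neq1)$,

$$E\,\mathcal D_\nu F=\theta_\nu EF+O(n^{-K})\tag{9}$$

for every tame $F$.

Let $\mathcal D=\sum_{\nu:\,j\ge1}S_\nu^+\mathcal D_\nu$. Multiplication by $S^+_\nu$ commutes with every $\mathcal D_{\nu'}$. Hence (9), Lemma 8 and (8) give

$$E\big[\operatorname{Exp}(-\mathcal D)F\big]=E\Big[F\operatorname{Exp}\Big(-\sum_{\nu:\,j\ge1}\theta_\nu S_\nu^+\Big)\Big]+O(n^{-K})=E^\circ[F\operatorname{Exp}(\mathcal H')]+O(n^{-K}).$$

For null $F$ the right-hand side is $O(n^{-K})$. Since $S_\nu^+=\delta^j\mathsf t$, the operator $\mathcal G=\delta^{-1}(I-\operatorname{Exp}(-\mathcal D))$ has the required properties. □

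**The Gaussian parameter.** Consider pairs $\zeta=(\zeta_0,\zeta_1)$ of $d\times d$ matrices with $\zeta_0$ symmetric. They form a space of dimension $d'=d(3d+1)/2$. Let $\mathsf T(\zeta)$ be the semi-infinite block tridiagonal matrix with $\zeta_0$ on the diagonal, $\zeta_1$ above it and $\zeta_1^\top$ below it. Let $\mathsf T_q(\zeta)$ be its section of $q$ blocks. For real $\xi$ put

$$\xi(\omega)=\xi_0+\xi_1e^{i\omega}+\xi_1^\top e^{-i\omega},\qquad \mathcal K_M=\{\xi\colon M^{-1}I\le\xi(\omega)\le MI\text{ for all }\omega\}.$$

The set $\mathcal K_M$ is compact and convex. On it, $\mathsf T$ and $\mathsf T_q$ have spectrum in $[1/M,M]$. The true parameter is

$$\eta=(Q^{-1}+R^\top Q^{-1}R,\ -R^\top Q^{-1}).$$

Since $\eta(\omega)=(I-Re^{-i\omega})^*Q^{-1}(I-Re^{-i\omega})$, it lies in $\mathcal K_M$ for large $M$.

The symbols $C_M$, $c_M$ and $q_0(M)$ denote positive constants that depend only on $M$, $d$, $K$ and possibly an order of differentiation. Only countably many occur. By a diagonal choice, we let $M=M_n\to\infty$ so slowly that each of $C_M$, $1/c_M$ and $q_0(M)$ is $o(\min(w_n,\log N))$. This choice is known.

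Let $L=16K+1$, $q=\lfloor N/L\rfloor-1$ and $b_l=2N+l(q+1)$ for $0\le l\le L$. The $l$th *bridge* consists of the $q$ variables $u_i$ with $b_{l-1}<i<b_l$. Its endpoints are $\bar u=(u_{b_{l-1}},u_{b_l})$. Define the statistic $S$ by

$$\zeta\cdot S=\frac12\sum_{b_{l-1}<i<b_l}u_i^\top\zeta_0u_i+\sum_{b_{l-1}\le i<b_l}u_i^\top\zeta_1u_{i+1}.$$

For given $\bar u$, let $P_\xi$ be the Gaussian law of the bridge with density $e^{-\xi\cdot S}/\Theta(\xi)$. Under $P^\circ$, given all other coordinates, the bridge has law $P_\eta$. Put $\varphi_\xi(y)=\Theta(\xi+iy)/\Theta(\xi)=E_\xi e^{-iy\cdot S}$.

Let $\xi\in\mathcal K_{2M}$. Diagonalization gives

$$y\cdot(S-E_\xi S)=\sum_j\Big(\tfrac12\lambda_j(\mathsf g_j^2-1)+\lambda_j'\mathsf g_j\Big),$$

where the $\mathsf g_j$ are independent standard normal and the $\lambda_j$ are the eigenvalues of $\mathsf T_q(\xi)^{-1}\mathsf T_q(y)$. We have $|\lambda_j|\le C_M|y|$ and $\sum\lambda_j^2\ge c_Mq|y|^2$. Moreover,

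$$|\varphi_\xi(y)|=\prod_j(1+\lambda_j^2)^{-1/4}\exp\Big(-\frac{\lambda_j'^2}{2(1+\lambda_j^2)}\Big)\le(1+|y|^2)^{-c_Mq},\tag{10}$$

where the inequality uses the concavity of $\log(1+x)$. We may thus fix $\rho=\rho(M)\ge1$ such that, for $q\ge q_0(M)$,

$$\int_{|y|\ge\rho}|\varphi_\xi(y)|\,dy\le e^{-Mq}.\tag{11}$$

The right-hand side is negligible. Put $\mathcal R=\{\xi+iy\colon\xi\in\mathcal K_{3M},\ |y|\le3\rho\}$. Call $G(\zeta,u)$ *admissible* if it is holomorphic in $\zeta$ on $\mathcal R$, real for real $\zeta$, and tame in $u$ uniformly on $\mathcal R$.

**Lemma 10.** *For each bridge there are known functions $\chi_l(u)\in[0,1]$, $\hat\xi(u)\in\mathcal K_{2M}$ and $\kappa(y,u)$, depending on $u$ only through the bridge and its endpoints, with the following properties. The complex kernel $\kappa$ vanishes for $|y|>2\rho$, and wherever $\chi_l>0$,*

$$\int\kappa\,dy=1,\qquad\int|\kappa|\,e^{c_Mq|y|^2}dy\le C_M.\tag{12}$$

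*If $G$ is admissible and depends on $u$ only through $u_{\le b_{l-1}}$, then*

$$\mathcal E_lG=\chi_l\int G(\hat\xi+iy,u)\,\kappa(y,u)\,dy$$

*is real and tame, and*

$$E^\circ[\mathcal E_lG\mid\text{all coordinates outside the bridge}]-G(\eta,U)$$

*is negligible in $L^2(P^\circ)$. In particular, $\chi_l=\mathcal E_l1$ is tame and $E^\circ(1-\chi_l)$ is negligible.*

*Proof.* Let $\Lambda_s(\xi)=\xi\cdot s+\log\Theta(\xi)$. This function is strictly convex. Let $\hat\xi$ be its minimizer over $\mathcal K_{2M}$, for $s=S$. Take a smooth function $\chi^*$ with values in $[0,1]$, equal to 1 on $\mathcal K_M$ and supported in the interior of $\mathcal K_{2M}$. Put $\chi_l=\chi(|\bar u|/N)\chi^*(\hat\xi)$ and

$$I_G(s,\xi)=(2\pi)^{-d'}\int\chi(|y|/\rho)\,e^{iy\cdot s}\varphi_\xi(y)\,G(\xi+iy)\,dy,\qquad\mathcal E_lG=\chi_l\,\frac{I_G(S,\hat\xi)}{I_1(S,\hat\xi)}.$$

This defines $\kappa$. The integrals are real by the symmetry $y\mapsto-y$.

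*Size and smoothness.* Where $\chi_l>0$, the minimizer is interior, so $S=E_{\hat\xi}S$. The covariance $\mathsf V$ of $S$ under $P_{\hat\xi}$ satisfies $c_MqI\le\mathsf V\le C_MN^2I$. The product in (10) gives $|\varphi_{\hat\xi}(y)|\le\exp(-c_M\,y^\top\mathsf Vy)$ for $|y|\le2\rho$. For $|y|\le c_M$, the diagonalization gives

$$e^{iy\cdot S}\varphi_{\hat\xi}(y)=\exp\Big(-\tfrac12\,y^\top\mathsf Vy\,\big(1+O(C_M|y|)\big)\Big).$$

Substituting $y=\mathsf V^{-1/2}y'$, we find $I_1(S,\hat\xi)\ge\frac12(2\pi)^{-d'/2}(\det\mathsf V)^{-1/2}\ge N^{-C}$ for $q\ge q_0(M)$. The same substitution then gives (12).

On $\mathcal R$ we have $\|\mathsf T_q(\zeta)^{-1}\|\le3M$. So each derivative of the Gaussian expression $\log\Theta$ in $(\zeta,\bar u)$ is bounded by $C_MN^2$ for $|\bar u|\le2N$. The Hessian of $\Lambda_s$ at $\hat\xi$ is $\mathsf V$. By implicit differentiation, each derivative of $\hat\xi$ is bounded by a power of $N$ on the support of $\chi_l$. Cauchy's estimates for $G$ now show that $\mathcal E_lG$ is tame.

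*The cost of leaving $\mathcal K_M$.* Since $\nabla\Lambda_s(\hat\xi)\cdot(\eta-\hat\xi)\ge0$, we have for every $s$

$$\Lambda_s(\eta)-\Lambda_s(\hat\xi)\ge\operatorname{KL}(P_{\hat\xi}\,\|\,P_\eta)\ge\frac12\sum_j(x_j-1-\log x_j),$$

where the $x_j$ are the eigenvalues of $\mathsf T_q(\eta)\mathsf T_q(\hat\xi)^{-1}$. By the minimax principle, they are comparable to the reciprocals of the eigenvalues $\tau_j$ of $\mathsf T_q(\hat\xi)$. The right-hand side is therefore at least $c\sum_j(\tau_j^{-1}+\log^+\tau_j)-Cq$, with $c$ and $C$ depending only on $\eta$.

For fixed $M$, Szegő's limit formula gives, uniformly in $\hat\xi\in\mathcal K_{2M}$,

$$\frac1q\sum_j(\tau_j^{-1}+\log^+\tau_j)\longrightarrow\Omega(\hat\xi):=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}\big(\hat\xi(\omega)^{-1}+\log^+\hat\xi(\omega)\big)\,d\omega .$$

(For polynomials in $\tau_j$ this follows from the band structure, and the general case follows by uniform approximation.) So the difference is at most 1 for $q\ge q_0(M)$.

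If $T=\max_\omega\|\xi(\omega)\|$, then $\xi(\cdot)$ is $2T$-Lipschitz. Hence a bound on $\Omega(\xi)$ bounds $T$ through the logarithmic term. It then bounds the least eigenvalue of $\xi(\omega)$ away from zero, because $\int_0^1d\omega/\omega=\infty$. Thus the infimum of $\Omega$ over $\mathcal K_{2M}\setminus\mathcal K_M$ tends to infinity with $M$. As $q\asymp\log n$, we conclude that

$$e^{\Lambda_s(\hat\xi)-\Lambda_s(\eta)}\ \text{ is negligible, uniformly on }\{\hat\xi\notin\mathcal K_M\}.\tag{13}$$

*The bias.* Assume $|\bar u|\le N$. The complementary event has negligible probability. Let $\|G\|=\sup_{\mathcal R}|G|$, and write $\approx$ for equality up to a negligible multiple of $\|G\|$, uniformly in $s$.

The integrand of $e^{\Lambda_s(\xi)}I_G(s,\xi)$ is $\chi(|y|/\rho)$ times a holomorphic function of $\xi+iy$. By the Cauchy–Riemann equations and integration by parts, a derivative in $\xi$ can be moved onto the cutoff. By (11), the result is at most $Ce^{\Lambda_s(\xi)}e^{-Mq}\|G\|$. On the segment from $\eta$ to $\hat\xi$, convexity gives $\Lambda_s\le\Lambda_s(\eta)$. Hence

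$$I_G(s,\eta)\approx e^{\Lambda_s(\hat\xi)-\Lambda_s(\eta)}I_G(s,\hat\xi)\approx\chi_l\,e^{\Lambda_s(\hat\xi)-\Lambda_s(\eta)}I_G(s,\hat\xi),$$

where the second step uses (13).

Let $p_\xi$ be the continuous density of $S$ under $P_\xi$. Then $p_\eta(s)=e^{\Lambda_s(\hat\xi)-\Lambda_s(\eta)}p_{\hat\xi}(s)$. Fourier inversion and (11) give $|p_{\hat\xi}(s)-I_1(s,\hat\xi)|\le e^{-Mq}$. Since $I_1\ge N^{-C}$ where $\chi_l>0$, it follows that

$$(\mathcal E_lG)\,p_\eta(s)\approx I_G(s,\eta).$$

Integrate this relation over $|s|\le n$. For $|s|>n$ the left-hand side vanishes, because $|E_{\hat\xi}S|\le C_MN^2$. Repeated integration by parts gives $|I_G(s,\eta)|\le N^{C_p}\|G\|\,|s|^{-p}$ for every $p$, so this region contributes negligibly on the right. Finally, $\int I_G(s,\eta)\,ds=G(\eta)$ by Fourier inversion. □

**Lemma 11.** *For $2N\le b\le3N$ there is a known operator that takes $F\in\mathcal T_b$ to an admissible function $\mathcal P_bF(\zeta,u_{\le b})$ with*

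$$\mathcal P_bF(\eta,u_{\le b})=E^\circ[F\mid U_{\le b}=u_{\le b}]\qquad\text{if }|u_b|\le N.$$

*There are also known admissible functions $m(\zeta,u_b)$ and $\sigma^2(\zeta)$ with $|m|\le1$, $|\sigma^2|\le C_M$ and $\operatorname{Re}\sigma^2\ge c_M$. For $\zeta=\eta$ and $|u_b|\le N$, they are the conditional mean and variance of $\ell^\top U_{4N}$ under $P^\circ$. With $g(x)=e^{-x^2/2}$, the function $1/\mathcal P_b[g(\ell^\top u_{4N})]$ is admissible.*

*Proof.* Index the blocks of $\mathsf T(\zeta)$ by $i>b$. For $\zeta\in\mathcal R$, its Hermitian part is at least $1/(3M)$ and its norm is at most $C_M$. Hence $\|I-c_M\mathsf T\|\le1-c_M'$ for suitable constants. By the Neumann series, $\mathsf C=\mathsf T(\zeta)^{-1}$ is holomorphic and

$$\|\mathsf C_{ii'}\|\le C_Me^{-c_M|i-i'|}.$$

The Hermitian part of $\mathsf C$ is at least $c_M$. So the complex symmetric block $\mathsf C_*=\mathsf C_{4N,4N}$ and its inverse have norms at most $C_M$ and real parts at least $c_MI$. Put

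$$m_i=-\chi(|u_b|/N)\,\mathsf C_{i,b+1}\zeta_1^\top u_b .$$

Then $|m_{4N}|\le C_MNe^{-c_MN}\le1$ for large $n$. Take $m=\ell^\top m_{4N}$ and $\sigma^2=\ell^\top\mathsf C_*\ell$.

We have $\mathsf T(\eta)=\mathsf B^\top\operatorname{diag}(Q^{-1})\mathsf B$, where $\mathsf B$ has $I$ on the diagonal and $-R$ below it. The operator $\mathsf B$ has a bounded inverse. Consequently, for $\zeta=\eta$ and $|u_b|\le N$, the $m_i$ and $\mathsf C_{ii'}$ are the conditional means and covariances of $(U_i)_{i>b}$.

A function $F\in\mathcal T_b$ is a sum of $O(N^C)$ monomials with tame coefficients depending on $(u_{\le b},u_{4N})$. By Gaussian regression, the conditional expectation of each monomial given $(u_{\le b},u_{4N})$ is a universal polynomial in $u_{4N}$ and the entries of $m_i$, $\mathsf C_{ii'}$ and $\mathsf C_*^{-1}$. It remains to integrate over $u_{4N}$ against the $N(m_{4N},\mathsf C_*)$ density.

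We use the same formula for complex $\zeta$. The complex density is holomorphic in $\zeta$ and bounded by $C_Me^{-c_M|u_{4N}|^2}$, so the result is admissible. Finally,

$$\mathcal P_b[g(\ell^\top u_{4N})]=(1+\sigma^2)^{-1/2}\exp\Big(-\frac{m^2}{2(1+\sigma^2)}\Big),$$

whose reciprocal is admissible. □

*Proof of Theorem 3.* We construct a data-dependent survival function and draw the critical value from it. We may assume that $n$ is large and $1/M\le\alpha\le1-1/M$. In the remaining cases put $\hat c_n(\alpha)=0$.

*Step 1: calibration in the Gaussian model.* Let $\lambda(x)=e^x/(1+e^x)^2$, and let $\Xi$ be the distribution function with density $\lambda*\phi$. The function $\Xi$ is entire. Since $\lambda(x+h)\le e^{|h|}\lambda(x)$, we have $\Xi'\asymp\lambda$ on $\mathbb R$, and $|\Xi'(x+z)|\le e^{|z|+|z|^2/2}\,\Xi'(x)$ for real $x$ and complex $z$. Cauchy's estimate gives

$$|\Xi'(x+z)-\Xi'(x)|\le C|z|e^{|z|^2}\,\Xi'(x).\tag{14}$$

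Put $\varepsilon=\gamma/\sqrt q$, where the large constant $\gamma=\gamma(M)$ is chosen below. Take $m$ and $\sigma$ from Lemma 11 with $b=b_0$, and consider the equation

$$\int\Phi\big(z-\varepsilon x/\sigma(\zeta)\big)\,\Xi'(x)\,dx=\alpha .$$

Since $|\arg\sigma|\le\pi/4-c_M$, we have $|\phi(z-x/\sigma)|\le C_M$ for real $x$ and $|z-z_\alpha|\le1$. So the left-hand side differs from $\Phi(z)$ by at most $C_M\varepsilon$. By Rouché's theorem there is a unique root $z(\zeta)$ near $z_\alpha$. It is holomorphic, is real for real $\zeta$, and satisfies $|z(\zeta)-z_\alpha|\le C_M\varepsilon$.

Put $\mathsf c(\zeta,u)=m(\zeta,u_{b_0})+z(\zeta)\sigma(\zeta)$. Then $|\mathsf c|\le C_M$, and for $|U_{b_0}|\le N$,

$$E^\circ\Big[\Xi\Big(\frac{\mathsf c(\eta,U)-\ell^\top U_{4N}}\varepsilon\Big)\,\Big|\,U_{\le b_0}\Big]=\alpha.\tag{15}$$

We take $\gamma$ so large that the factors $\exp(C_M/\varepsilon^2)$ arising in this step are at most $e^{q/M}=n^{o(1)}$. Then $G_x=\Xi((\mathsf c-x)/\varepsilon)$ is admissible, with tameness holding jointly in $(x,u)$. Define

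$$\psi(x,u)=\mathcal E_1G_x+(1-\chi_1)\,\Xi(-x/\varepsilon).$$

By Lemma 10 and (15), the function $\psi(\ell^\top u_{4N},u)-\alpha$ is null. It belongs to $\mathcal T_{b_1}$.

Write $\mathcal E_1G_x=\chi_1\psi^*(x)$. By Cauchy's estimate, $|\mathsf c(\hat\xi+iy)-\mathsf c(\hat\xi)|/\varepsilon\le C_M\sqrt q\,|y|/\gamma$. For large $\gamma$, (12) and (14) therefore give

$$\frac12\le\frac{-\varepsilon\,\partial_x\psi^*(x)}{\Xi'\big((\mathsf c(\hat\xi)-x)/\varepsilon\big)}\le\frac32\qquad\text{for all }x.\tag{16}$$

Thus $\psi(\cdot,u)$ decreases from 1 to 0, and

$$-\partial_x\psi(x,u)\ge c\,e^{-(|x|+C_M)/\varepsilon}\ge n^{-o(1)}e^{-x^2/4}.$$

Consequently, for large $n$, the function $\psi(\cdot,u)+\beta g$ is a continuous and strictly decreasing survival function for every $u$ and every $|\beta|\le\sqrt\delta$.

*Step 2: successive corrections.* The vector $U$ involves $\vartheta$. Define $(\Pi u)_i=u_i-2^{(i-4N)/2}u_{4N}$. For $i\le4N$, the variable $(\Pi U)_i=\sqrt{t_i}\,(X_{t_i}-X_{t_{4N}})$ is observable. If $F$ is a tame function of $u_{\le b}$ with $2N\le b\le3N$, then

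$$\delta^{-1}(F\circ\Pi-F)\in\mathcal T_b.\tag{17}$$

In this step write $x=\ell^\top u_{4N}$. We construct known functions $F_l\in\mathcal T_{b_l}$ and known tame functions $a_l(u_{\le b_{l+1}})$ such that, for $1\le l\le L$,

$$E\Big[\psi(x,\Pi U)+g(x)\sum_{j=1}^{l-1}\delta^ja_j(\Pi U)\Big]=\alpha+\delta^lEF_l+O(n^{-K}).\tag{18}$$

For $l=1$, Lemma 9 and (17) allow us to take

$$F_1=\mathcal G\big[\psi(x,u)-\alpha\big]+\delta^{-1}\big[\psi(x,\Pi u)-\psi(x,u)\big].$$

Given $F_l$ with $l<L$, put

$$a_l=-\mathcal E_{l+1}\Big[\frac{\mathcal P_{b_l}F_l}{\mathcal P_{b_l}[g(x)]}\Big].$$

Under $P^\circ$, condition $g(x)a_l$ first on the coordinates outside bridge $l+1$, and then on $U_{\le b_l}$. By Lemmas 10 and 11, the result is $-E^\circ[F_l\mid U_{\le b_l}]$ up to an error that is negligible in $L^2$. So $F_l+g(x)a_l$ is a null member of $\mathcal T_{b_{l+1}}$. By Lemma 9 and (17), relation (18) holds for $l+1$ with

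$$F_{l+1}=\mathcal G\big[F_l+g(x)a_l\big]+\delta^{-1}g(x)\,(a_l\circ\Pi-a_l).$$

At $l=L$ we have $|\delta^LEF_L|\le n^{-K-1/16+o(1)}$.

*Step 3: the statistic.* Let $\hat\beta$ be $\sum_{j<L}\delta^ja_j(\Pi U)$, truncated to $[-\sqrt\delta,\sqrt\delta]$. By Markov's inequality, truncation occurs with negligible probability. By the Cauchy–Schwarz inequality, its effect on (18) is negligible. By Step 1,

$$\Psi(x)=\psi(x,\Pi U)+\hat\beta g(x),\qquad x\in\mathbb R,$$

is an observable survival function. Let $c^*$ solve $\Psi(c^*)=W$, and put

$$\hat c_n(\alpha)=\sqrt{n/t_{4N}}\;c^*+\sqrt n\,\ell^\top(X_{n+1}-X_{t_{4N}}).$$

The event in (1) is $\{\ell^\top U_{4N}\le c^*\}$. Its probability is $E\Psi(\ell^\top U_{4N})=\alpha+O(n^{-K})$. All bounds were uniform in $\alpha$, so (1) is proved.

To prove (2), let $x_\pm=z_\alpha\sqrt{\ell^\top\Sigma\ell}\pm w_n/\sqrt{\log n}$. We may assume $w_n\le\sqrt{\log n}$. By (17) and Lemmas 8 and 10,

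$$P(c^*\ge x_\pm)=E^\circ\,\Xi\big((\mathsf c(\eta,U)-x_\pm)/\varepsilon\big)+o(1).$$

Both $m(\eta,\cdot)$ and $\sigma^2(\eta)-\ell^\top\Sigma\ell$ are polynomially small. Hence $\mathsf c(\eta,U)=z_\alpha\sqrt{\ell^\top\Sigma\ell}+O(C_M\varepsilon)$. Since $C_M\varepsilon=o(w_n/\sqrt{\log n})$, the two probabilities tend to 0 and 1, respectively. Finally, $n-t_{4N}\le\sqrt n$ gives $\sqrt n(X_{n+1}-X_{t_{4N}})=O_P(n^{-1/4})$. This proves (2).

For (3), Lemmas 8 and 10 give $E(1-\chi_1(U))=O(n^{-K})$. By (17), it follows that $P(\chi_1(\Pi U)<1/2)=O(n^{-K})$. We work outside this event and indicate the level by a subscript.

By (16), the odds $\psi_\alpha^*/(1-\psi_\alpha^*)$ are within absolute constant factors of $\exp((\mathsf c_\alpha(\hat\xi)-x)/\varepsilon)$. Also $(\mathsf c_{\alpha'}(\hat\xi)-\mathsf c_\alpha(\hat\xi))/\varepsilon\to\infty$ uniformly. For large $n$, the odds at level $\alpha'$ are therefore at least twice those at level $\alpha$. This implies

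$$\psi^*_{\alpha'}-\psi^*_\alpha\ge\tfrac12\psi_\alpha^*(1-\psi_\alpha^*)\ge n^{-o(1)}g .$$

Since $|\hat\beta_{\alpha'}-\hat\beta_\alpha|\le2\sqrt\delta$, we get $\Psi_{\alpha'}>\Psi_\alpha$ everywhere. Hence $\hat c_n(\alpha')>\hat c_n(\alpha)$. □

*Proof of Theorem 4.* With $\bar X_1=0$ we have $\bar X_{k+1}=\bar X_k-\frac1k(\bar X_k-X_k)$. Thus $(X_k,\bar X_k)$ is an R–M process in $\mathbb R^{2d}$, with root $(\vartheta,\vartheta)$ and with slope and noise covariance

$$\tilde A=\begin{pmatrix}A&0\\-I&I\end{pmatrix},\qquad\tilde\Gamma=\begin{pmatrix}\Gamma&0\\0&0\end{pmatrix}.$$

The eigenvalues of $\tilde A$ have real parts above $1/2$. The columns of $\tilde\Gamma$ and $\tilde A\tilde\Gamma$ span $\mathbb R^{2d}$, so the limit covariance $\tilde\Sigma$ is nonsingular. Condition 2 for $\bar X$ follows by splitting the average at $k=n^{1/4}$. The first part has $L^p$-norm $O(n^{-1/2})$ for every $p$, and the second is handled by a union bound. So Theorem 3 applies to the pair.

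Next we show that $\hat B_n=A^{-1}+O_P(1/\sqrt{\log n})$. All sums run over $n^{1/8}\le k\le n^{1/4}$. For symmetric $B$ and $F(z)=z^\top Bz$,

$$\mathcal L_0F(z)=-\operatorname{tr}\big[(H^\top B+BH)(zz^\top-\Sigma)\big].$$

Sum (5) over $k$. The martingale increments of $F(Z_k)$ have variances $O(1/k)$, so $\sum k^{-1}\mathcal L_0F(Z_k)=O_P(\sqrt{\log n})$. The map $B\mapsto H^\top B+BH$ is a bijection of the symmetric matrices. Hence

$$\sum X_kX_k^\top=\tfrac18\Sigma\log n+O_P(\sqrt{\log n}).$$

Also $\sum(Y_k-AX_k)X_k^\top=O_P(\sqrt{\log n})$, since this sum is a martingale of variance $O(\log n)$ plus a term $O(\sum|X_k|^3)$. Centering the regressors at $X_{\lfloor\sqrt n\rfloor}=O_P(n^{-1/4})$ changes the two sums by $O_P(n^{-1/8})$. The claim follows.

The matrix $B_*=(A^{-1},\,I-A^{-1})$ satisfies $B_*\tilde A=B_*$. Therefore

$$B_*\tilde\Sigma B_*^\top=\int_0^\infty e^{-s}\,B_*\tilde\Gamma B_*^\top\,ds=\Sigma^*.$$

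Lemma 8 gives the central limit theorem for the pair, and Slutsky's lemma gives it for $\hat\vartheta_n$.

The vector $\tilde\ell=(\hat B_n^\top\ell,\,(I-\hat B_n)^\top\ell)$ is nonzero and is determined by $X_1,\dots,X_{\lfloor\sqrt n\rfloor}$. Its inner product with $(X_{n+1}-\vartheta,\,\bar X_{n+1}-\vartheta)$ is $\ell^\top(\hat\vartheta_n-\vartheta)$. Apply Theorem 3 with $\tilde\ell/|\tilde\ell|$ and multiply the critical values by $|\tilde\ell|$. □

*Proof of Corollary 6.* Given the path, each $\hat c_n(\alpha)$ has a continuous law for large $n$. So it does not matter whether the endpoints are included. The coverage statements follow from (1) and (3), and the statement on length from (2). □

*Proof of Remark 5(a).* In the quasi-linear model, (4) applies to the original process with some $c\in(0,1/2)$. It gives $E|X_n|^p=O(n^{-cp})$ for every even $p$, which implies Condition 2.

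For bounded responses, $|X_k|\le C(1+\log k)$. Fix $\varepsilon>0$ and put $k_0=\lceil n^\beta\rceil$. By the maximal Azuma–Hoeffding inequality, outside an event of negligible probability, all sums of $(Y_k-f(X_k))/k$ over intervals in $[k_0,\infty)$ are at most $\varepsilon/4$ in modulus. Outside $[-\varepsilon/2,\varepsilon/2]$, the drift towards 0 at step $k$ is at least $c/k$. For small $\beta$, its total over $[k_0,n]$ exceeds $|X_{k_0}|+\varepsilon$. Since the steps tend to zero, the process enters this interval before time $n$. Every later excursion stays within $[-\varepsilon,\varepsilon]$. □

*Proof of Proposition 7.* Let $f_0(x)=Ax$, and let $f_1$ be the second function in (a) or (b). The Kullback–Leibler divergence between the laws of the observations is

$$\operatorname{KL}=\frac12\sum_{k\le n}E_{f_0}\big(f_1(X_k)-f_0(X_k)\big)^2 .$$

By (4), $E_{f_0}X_k^2=O(1/k)$ and $E_{f_0}X_k^4=O(1/k^2)$. So the divergence is bounded in both cases. By the Bretagnolle–Huber inequality, the two error probabilities of any test add up to at least $\frac12e^{-\operatorname{KL}}$. In (a), the two values of $\sqrt\Sigma=a/\sqrt{2af'(0)-1}$ differ by an amount of order $1/\sqrt{\log n}$. In (b), the two values of $f''(0)$ differ by $A/2$. Both assertions follow by using the estimator as a test.

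In (c), the vector $(Y_1,\dots,Y_n)$ is nondegenerate Gaussian for every $A'\in\mathbb R$, with mean and covariance polynomial in $A'$. Hence $P(T\le\vartheta)$ is real analytic in $A'$. If it equals $\alpha$ near $A$, it also equals $\alpha$ at $A'=0$. There the law of $T$ does not depend on $\vartheta$, so the distribution function of $T$ would be identically $\alpha$. This is impossible. □
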